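# The stability threshold for sampling along a fixed number of generated sets

Claude

*Autonomous unpublished manuscript*

Potts and Volkmer proposed to lower the number of samples in their high-dimensional sparse FFT from quadratic to almost linear in the sparsity $s$ by sampling along one or a few short generated sets, that is, arithmetic progressions on the torus. We determine how far such a reduction can go for worst-case frequency sets. Let $K$ be fixed, and consider $K$ shifted generated sets of lengths $s^{\beta_1}\ge\dots\ge s^{\beta_K}$, where $s$ is large. If $\sum_j2^{-j}\beta_j>1$, then for any given set of $s$ frequencies, random generating vectors yield a polynomially bounded condition number with high probability. If $\sum_j2^{-j}\beta_j<1$ and $\gamma<1/(K+1)$, we construct $s$ frequencies for which the condition number exceeds $\exp(\exp((\log s)^\gamma))$ for all generating vectors and shifts. Hence polynomial stability takes $s^{2^K/(2^K-1)+o(1)}$ samples in the worst case, even if the frequencies are known. Below the threshold, we determine the worst-case number of tiny singular values up to a factor $s^{o(1)}$. We also give bivariate examples on which $\ell_1$ minimization with $K$ random generated sets below the threshold fails in exact arithmetic.

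*Keywords and phrases:* trigonometric polynomials, generated set, rank-1 lattice, sparse fast Fourier transform, Prony's method, condition number, lower bound.

*AMS Mathematics Subject Classification:* 65T40, 65T50, 42A15, 11B30.

## 1 Introduction

We study the recovery of a trigonometric polynomial

$$p(\boldsymbol x)=\sum_{\boldsymbol k\in I}\hat p_{\boldsymbol k}\,e(\boldsymbol k\cdot\boldsymbol x),\qquad e(x):=\mathrm e^{2\pi\mathrm ix},\qquad I\subset\mathbb Z^d,\quad |I|=s,$$

from its values on $K$ *shifted generated sets*

$$\mathcal G(\boldsymbol r_j,L_j,\boldsymbol\Delta_j):=(\boldsymbol\Delta_j+\ell\boldsymbol r_j)_{\ell=0}^{L_j-1},\qquad \boldsymbol r_j,\boldsymbol\Delta_j\in\mathbb T^d,\quad j=1,\dots,K. \tag{1.1}$$

Generated sets were introduced by Kämmerer [8]. They include rank-1 lattices, and they reduce the evaluation of $p$ to one-dimensional nonequispaced FFTs.

The sparse FFT of Potts and Volkmer [14] finds an unknown set $I\subset\hat G_N^d:=[-N,N]^d\cap\mathbb Z^d$ one component at a time. Its basic version uses reconstructing rank-1 lattices, which are perfectly stable and have $\mathcal O(s^2N)$ nodes for $s\gtrsim\sqrt N$. Two of its variants save samples by means of short generated sets. The first applies Prony's method to the initial $\mathcal O(s)$ nodes of a randomly dilated lattice [14, Section 2.4]. The second applies $\ell_1$ minimization to $\mathcal O(s\log^4(sN))$ nodes of the form (1.1), where $K>1$ is suggested as a heuristic for better conditioning [14, Section 2.3.2]. The experiments there use $K=3$ and $K=10$. Both variants did well on exact data, but were later reported to fail on noisy data [11].

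Subsequent work reached almost linear sample counts for a given frequency set or candidate set with a logarithmically growing number of rank-1 lattices [9, 10]. We ask what can be achieved when $K$ stays fixed.

For one lattice, quadratic lower bounds follow from the pigeonhole principle, since two frequencies must alias, see e.g. [5]. This argument says much less about generated sets. Two nearby points $\boldsymbol k\cdot\boldsymbol r$ need not coincide, and the argument only forces a condition number of order $s^2/L_1$, which $\mathcal O(\log s)$ additional bits would compensate. More generally, a cluster of bounded size at polynomially small distances costs only a polynomial factor [3, 13]. The pairwise argument therefore leaves open whether $\mathcal O(s)$ samples with $\mathcal O(\log s)$ bits each always suffice.

In the other direction, the proof of [6, Theorem 1] (version of May 2025) uses a singular value bound by which $s^{1+\varepsilon}$ nodes of one generated set would suffice for frequencies of polynomial size. That bound is deduced from a variance estimate for a fixed coefficient vector. It does not hold uniformly in this vector, as the pairwise argument already shows.

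In this paper, we settle the question for every fixed $K$ and all lengths $L_j=\lfloor s^{\beta_j}\rfloor$, $\beta_1\ge\dots\ge\beta_K>0$, up to factors $s^{o(1)}$. The answer is governed by

$$\mu^*:=\min_{0\le i\le K}2^i\Big(1-\sum_{j=1}^i2^{-j}\beta_j\Big), \tag{1.2}$$

which has the same sign as $1-\sum_{j=1}^K2^{-j}\beta_j$. If $\mu^*<0$, random generating vectors are polynomially stable with high probability for any given $I$. If $\mu^*>0$, then for the worst $I$ and the best nodes (1.1), the Fourier matrix has $s^{\mu^*+o(1)}$ tiny singular values. This count is the same whether "tiny" means $s^{-K-2}$ or $\exp(-\exp((\log s)^\gamma))$ with $0<\gamma<1/(K+1)$. Thus even a precision beyond every fixed power of $\log s$ bits does not improve the exponent.

The upper bound uses the known idea of resolving frequencies in rounds, as in multiple rank-1 lattices [9] and multilevel hashing [4]. Our main contribution is the lower bound. It rests on sets of $V^{1-2^{-K}+o(1)}$ integers which contain a translate of

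$$T_1q_1+\dots+T_Kq_K\qquad\text{for all integers } |q_1|,\dots,|q_K|<V,$$

where $T_1,\dots,T_K$ are suitable large patterns. For two-point patterns, the exponent $1-2^{-K}$ can be obtained from the universal sets of Alon, Bukh and Sudakov [1]. For $\kappa$-point patterns, those sets only give $1-\kappa^{-K}$. We keep the exponent $1-2^{-K}$ while $\kappa$ grows faster than every power of $\log V$.

The case $K=1$ belongs to the circle of the arithmetic Kakeya problem. For patterns of bounded size it is close to a theorem of Tao [16, Theorem 1.3(ii)], whose proof also uses values of polynomials of bounded degree and height. Digit concatenation is used in the same way by Green and Ruzsa [7]. The link between Kakeya sets and clusters in dilates of integer sets appears in [12, 2]. The new step here is a parity identity which treats $K$ directions simultaneously with the optimal exponent.

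Section 2 contains the upper bound, the construction and the lower bound. In Section 3, we apply the lower bound to the methods of [14]. Section 4 collects the exponents and states the limits of our results.

## 2 Stability of sampling along shifted generated sets

### 2.1 Notation

Throughout, $K\in\mathbb N$ and $\beta_1\ge\dots\ge\beta_K>0$ are fixed, and $\mu^*$ is given by (1.2). We write $\Pi_I$ for the trigonometric polynomials with frequencies in $I$, and $\|x\|_{\mathbb T}$ for the distance from $x$ to $\mathbb Z$.

A *scheme* $\mathcal X$ is the list of all $L:=L_1+\dots+L_K$ nodes in (1.1). Its normalized Fourier matrix is

$$\boldsymbol A(\mathcal X,I):=L^{-1/2}\big(e(\boldsymbol k\cdot\boldsymbol x)\big)_{\boldsymbol x\in\mathcal X,\,\boldsymbol k\in I}.$$

The singular values are the square roots of the $s$ eigenvalues of $\boldsymbol A^*\boldsymbol A$. The largest one lies in $[1,\sqrt s]$. The *numerical nullity* $\operatorname{nul}_\tau(\mathcal X,I)$ is the number of singular values not exceeding $\tau$. By the min-max principle, it is the largest dimension of a subspace on which $\|\boldsymbol A\hat{\boldsymbol p}\|_2\le\tau\|\hat{\boldsymbol p}\|_2$.

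For $n,b\in\mathbb N$, we use the standard window

$$\Phi_{n,b}(x):=\Big(\frac1n\sum_{\ell=0}^{n-1}e(\ell x)\Big)^b=\sum_{\ell=0}^{b(n-1)}\phi_\ell\,e(\ell x).$$

Its coefficients are nonnegative and sum to one. Since $|\sin\pi x|\ge2\|x\|_{\mathbb T}$, we have

$$|\Phi_{n,b}(x)|\le2^{-b}\qquad\text{whenever }\|x\|_{\mathbb T}\ge1/n. \tag{2.1}$$

### 2.2 Upper bound for random generating vectors

**Theorem 2.1.** *Let $I\subset\mathbb Z^d$ with $|I|=s\ge2$, let $0<\delta<1$, and put $b:=\lceil\log_2(2s^K)\rceil$. Let $\mathcal X$ be a scheme with $L_j=\lfloor s^{\beta_j}\rfloor$, arbitrary shifts, and independent uniformly distributed generating vectors. With probability at least $1-\delta$, there is a set $R\subset I$ with*

$$|R|\le(4Kb/\delta)^{2^K-1}s^{\mu^*}$$

*such that*

$$\|\hat{\boldsymbol p}\|_1\le2s^K\max_{\boldsymbol x\in\mathcal X}|p(\boldsymbol x)|\qquad\text{for all }p\in\Pi_{I\setminus R}. \tag{2.2}$$

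*In this case, $\operatorname{nul}_\tau(\mathcal X,I)\le|R|$ for all $\tau<(2s^K\sqrt L)^{-1}$.*

*Proof.* Put $n_j:=\lceil L_j/b\rceil$, so that $b(n_j-1)<L_j$. Starting from $I_0:=I$, define

$$I_j:=\{\boldsymbol k\in I_{j-1}:\ \|(\boldsymbol h-\boldsymbol k)\cdot\boldsymbol r_j\|_{\mathbb T}<1/n_j\text{ for some }\boldsymbol h\in I_{j-1}\setminus\{\boldsymbol k\}\},$$

and let $R:=I_K$. For $\boldsymbol h\ne\boldsymbol k$, the point $(\boldsymbol h-\boldsymbol k)\cdot\boldsymbol r_j$ is uniformly distributed on $\mathbb T$. Hence

$$\mathbb E\big(|I_j|\,\big|\,\boldsymbol r_1,\dots,\boldsymbol r_{j-1}\big)\le2|I_{j-1}|^2/n_j\le4b\,s^{-\beta_j}|I_{j-1}|^2.$$

Let $\Lambda:=4Kb/\delta$. By Markov's inequality, with probability at least $1-\delta$ we have $|I_j|\le\Lambda s^{-\beta_j}|I_{j-1}|^2$ for all $j$. Induction then gives

$$|R|\le|I_i|\le\Lambda^{2^i-1}s^{2^i(1-\sum_{j\le i}2^{-j}\beta_j)},\qquad i=0,\dots,K,$$

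which proves the bound on $|R|$.

Let $p\in\Pi_I$ and $\omega:=\max_{\mathcal X}|p|+2^{-b}\|\hat{\boldsymbol p}\|_1$. For $\boldsymbol k\in I_{j-1}\setminus I_j$, the coefficients $\phi_\ell$ of $\Phi_{n_j,b}$ satisfy

$$\sum_\ell\phi_\ell\,e(-\ell\boldsymbol k\cdot\boldsymbol r_j)\,p(\boldsymbol\Delta_j+\ell\boldsymbol r_j)=\sum_{\boldsymbol h\in I}\hat p_{\boldsymbol h}\,e(\boldsymbol h\cdot\boldsymbol\Delta_j)\,\Phi_{n_j,b}\big((\boldsymbol h-\boldsymbol k)\cdot\boldsymbol r_j\big).$$

The left side has modulus at most $\max_{\mathcal X}|p|$. We apply (2.1) to the terms with $\boldsymbol h\in I_{j-1}\setminus\{\boldsymbol k\}$ and obtain

$$|\hat p_{\boldsymbol k}|\le\omega+\sum_{\boldsymbol h\in I\setminus I_{j-1}}|\hat p_{\boldsymbol h}|.$$

By induction, $|\hat p_{\boldsymbol k}|\le s^{j-1}\omega$ for all $\boldsymbol k\in I\setminus I_j$. If $p\in\Pi_{I\setminus R}$, it follows that

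$$\|\hat{\boldsymbol p}\|_1\le s^K\omega\le s^K\max_{\mathcal X}|p|+\tfrac12\|\hat{\boldsymbol p}\|_1,$$

which is (2.2). The last assertion follows from $\|\boldsymbol A\hat{\boldsymbol p}\|_2\ge L^{-1/2}\max_{\mathcal X}|p|$, since $\Pi_{I\setminus R}$ has codimension $|R|$ in $\Pi_I$. ■

If $\mu^*<0$, we may take $\delta=1/\log s$. For large $s$, the set $R$ is then empty, and the condition number is at most $2s^K\sqrt{sL}$.

### 2.3 Polynomials which are small at all nodes

For finite sets $T_j\subset\mathbb Z$ and vectors $\boldsymbol q_j\in\mathbb Z^d$, we write $\sum_jT_j\boldsymbol q_j:=\{\sum_jt_j\boldsymbol q_j:t_j\in T_j\}$. The next lemma is a product version of the usual divided difference argument for clustered nodes, cf. [3, 13].

**Lemma 2.2.** *Let $T_1,\dots,T_K\subset\{0,\dots,D\}$ have $\kappa\ge2$ elements each. Let $\mathcal X$ be a scheme, and let $\boldsymbol q_1,\dots,\boldsymbol q_K\in\mathbb Z^d\setminus\{\boldsymbol0\}$ satisfy $L_j\|\boldsymbol q_j\cdot\boldsymbol r_j\|_{\mathbb T}\le\eta$ for all $j$. Then there is a trigonometric polynomial $g$ with frequencies in $\sum_jT_j\boldsymbol q_j$ such that*

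$$\|\hat{\boldsymbol g}\|_2=1,\qquad\max_{\boldsymbol x\in\mathcal X}|g(\boldsymbol x)|\le\kappa^K\big(2\pi D^{K+1}\eta\big)^{\kappa-1}.$$

*Proof.* For $t\in T_j$, let $c_{j,t}:=D^{\kappa-1}\big/\prod_{t'\in T_j\setminus\{t\}}(t-t')$. Then $1\le|c_{j,t}|\le D^{\kappa-1}$. These numbers are proportional to the weights of a divided difference of order $\kappa-1$, so $\sum_tc_{j,t}t^i=0$ for $0\le i\le\kappa-2$. Define

$$g_j(\boldsymbol x):=\sum_{t\in T_j}c_{j,t}\,e\big(t\,\boldsymbol q_j\cdot(\boldsymbol x-\boldsymbol\Delta_j)\big).$$

We have $|g_j|\le\kappa D^{\kappa-1}$ everywhere. At a node of the $j$-th generated set, $g_j$ equals $\sum_tc_{j,t}e(t\theta)$ for some real $\theta$ with $|\theta|\le\eta$. The Taylor polynomial of $e(t\theta)$ of degree $\kappa-2$ in $t$ contributes zero. Hence $|g_j|\le\kappa D^{\kappa-1}(2\pi D\eta)^{\kappa-1}$ at this node.

The product $g_1\cdots g_K$ therefore satisfies the asserted bound at all nodes. Its coefficient at the lexicographically largest frequency is a product of one coefficient from each factor, and so has modulus at least one. Normalizing the product thus preserves the bound. ■

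### 2.4 Construction of the frequency sets

We need a small set which contains a translate of $\sum_jT_jq_j$ for every choice of the $q_j$ in a given range. The following lemma is the core of the construction.

**Lemma 2.3.** *Let $0<\gamma<1/(K+1)$. For every sufficiently large integer $V$, there are an integer $D=V^{o(1)}$, sets $T_1,\dots,T_K\subset\{0,\dots,D\}$ with $2^{\lceil(\log V)^\gamma\rceil}$ elements each, and sets $F_1,\dots,F_K\subset[-2KDV,2KDV]\cap\mathbb Z$ such that, for $i=1,\dots,K$,*

1. *$|F_i|\le V^{1-2^{-i}+o(1)}$,*
2. *$F_i$ contains a translate of $T_1q_1+\dots+T_iq_i$ for all integers $|q_1|,\dots,|q_i|<V$.*

*Here $o(1)$ refers to $V\to\infty$ with $K$ and $\gamma$ fixed.*

*Proof.* We choose

$$n:=\lceil(\log V)^\gamma\rceil,\qquad m:=n\,(2\lceil\log n\rceil+1),\qquad H:=(n+1)!,\qquad B:=\lceil V^{1/m^K}\rceil,$$

and put $U_j:=B^{m^{j-1}}$ and $\boldsymbol U:=(U_1,\dots,U_K)$. The number $m+n$ is even, and $n=o(m)$. Since $\gamma(K+1)<1$, we have $m^Kn\log n=o(\log V)$. Consequently,

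$$m^K\log B=(1+o(1))\log V,\qquad\log H=o(\log B). \tag{2.3}$$

*The patterns.* For $J\subset\{1,\dots,n\}$, let

$$w_J(u):=\prod_{a\in J}(1+au),$$

with even part $w_J^{\rm ev}$ and odd part $w_J^{\rm od}$. The coefficients of $w_J$ are nonnegative integers with sum at most $H$. Define

$$D:=\prod_{j=1}^Kw_{\{1,\dots,n\}}(U_j),\qquad t_{j,J}:=D\,\frac{w_J^{\rm ev}(U_j)}{w_J(U_j)},\qquad T_j:=\{t_{j,J}:J\subset\{1,\dots,n\}\}.$$

Since $w_J(U_j)$ divides $D$, we have $T_j\subset\{0,\dots,D\}$. By (2.3),

$$\log D\le K\big(\log H+nm^{K-1}\log B\big)=o(\log V).$$

Suppose that $t_{j,J}=t_{j,J'}$ with $J\ne J'$. Because $2w_J^{\rm ev}(u)=w_J(u)+w_J(-u)$, the integer $U_j$ is then a root of

$$w_J(-u)\,w_{J'}(u)-w_{J'}(-u)\,w_J(u).$$

This polynomial is nonzero: if $a$ belongs to exactly one of $J$ and $J'$, exactly one of the two products vanishes at $u=1/a$. Its coefficients are integers of modulus at most $2H^2$, and a nonzero integer root divides its lowest nonzero coefficient. This contradicts $U_j\ge B>2H^2$, which holds for large $V$ by (2.3). Hence $|T_j|=2^n$.

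*The translates.* For $f\in\mathbb Z[u_1,\dots,u_K]$, let $E_jf$ and $O_jf$ be its even and odd parts with respect to $u_j$. Fix $i$ and integers $|q_1|,\dots,|q_i|<V\le B^{m^K}$. We expand $|q_j|$ in base $B$ and write each digit position in base $m$. This gives $q_j=f_j(\boldsymbol U)$, where $f_j$ has degree less than $m$ in each variable, and its coefficients have a common sign and modulus less than $B$. We translate $T_1q_1+\dots+T_iq_i$ by

$$x_0:=-D\sum_{j=1}^i(O_jf_j)(\boldsymbol U),$$

and define $F_i$ as the union of these translates over all $q_1,\dots,q_i$. Property 2 then holds by definition. Since $|(O_jf_j)(\boldsymbol U)|\le|q_j|$, we have $F_i\subset[-2KDV,2KDV]$.

*The cardinality.* Fix $J_1,\dots,J_i$ and abbreviate $w_j:=w_{J_j}(u_j)$. We use the identity

$$w_j^{\rm ev}f_j-w_j\,O_jf_j=w_j^{\rm ev}E_jf_j-w_j^{\rm od}O_jf_j,$$

whose right side is even in $u_j$. It gives

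$$x_0+\sum_{j=1}^it_{j,J_j}q_j=\frac{D}{\prod_{j\le i}w_{J_j}(U_j)}\;h(\boldsymbol U), \tag{2.4}$$

where

$$h:=\sum_{j=1}^i\big(w_j^{\rm ev}E_jf_j-w_j^{\rm od}O_jf_j\big)\prod_{l\le i,\ l\ne j}w_l.$$

The $j$-th summand of $h$ is even in $u_j$, because the factors $w_l$ with $l\ne j$ do not involve $u_j$. Therefore $h$ contains no monomial in which all of $u_1,\dots,u_i$ have odd exponents.

The polynomial $h$ has degree less than $m+n$ in each variable. As $m+n$ is even, only $(1-2^{-i})(m+n)^K$ monomials can occur. The coefficients of $h$ are integers of modulus at most $KH^KB$. By (2.4), an element of $F_i$ is determined by $J_1,\dots,J_i$ and $h$, so

$$|F_i|\le2^{nK}\big(2KH^KB+1\big)^{(1-2^{-i})(m+n)^K}.$$

By (2.3) and $n=o(m)$, the right side is $V^{1-2^{-i}+o(1)}$. ■

Next, we use the sets $F_i$ as digit sets. This allows a different range for each $q_j$ and produces many translates.

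**Lemma 2.4.** *Let $0\le\mu<\mu^*$ and $0<\gamma<1/(K+1)$. There is $\varepsilon>0$ such that, for every sufficiently large integer $S$, there are*

- *an integer $D=S^{o(1)}$,*
- *sets $T_1,\dots,T_K\subset\{0,\dots,D\}$ of a common cardinality $\kappa\ge\exp((\log S)^\gamma)$,*
- *a set $F\subset[-S^2,S^2]\cap\mathbb Z$ with $|F|=S$,*

*with the following property. For all integers $q_1,\dots,q_K$ with $|q_j|\le S^{\beta_j+\varepsilon}$, the set $F$ contains at least $S^{\mu+\varepsilon}$ translates of $\sum_jT_jq_j$.*

*Proof.* Write $x_+:=\max\{x,0\}$. Since the $\beta_j$ are nonincreasing and $\mu<\mu^*$, we have

$$\varphi:=\mu+\sum_{j=1}^K2^{-j}(\beta_j-\mu)_+=\max_{0\le i\le K}\Big(2^{-i}\mu+\sum_{j\le i}2^{-j}\beta_j\Big)<1.$$

We put

$$\varepsilon:=\frac{1-\varphi}5,\qquad V:=\lceil S^\varepsilon\rceil,\qquad\lambda_0:=\lceil\mu/\varepsilon\rceil+1,\qquad\lambda_j:=\lceil\beta_j/\varepsilon\rceil+2\quad(1\le j\le K).$$

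Then $W:=V^{\lambda_0}\ge S^{\mu+\varepsilon}$ and $V^{\lambda_j}>S^{\beta_j+\varepsilon}$. We take $D$, $T_j$ and $F_i$ from Lemma 2.3, applied with an exponent strictly between $\gamma$ and $1/(K+1)$. This gives the assertions on $D$ and $\kappa$.

For $\lambda_0\le l<\lambda_1$, the indices $j\ge1$ with $\lambda_j>l$ form an initial segment $\{1,\dots,i(l)\}$. Define the sumset

$$F':=\{-2KDW,\dots,2KDW\}+\sum_{\lambda_0\le l<\lambda_1}V^lF_{i(l)},$$

where an empty sum is $\{0\}$.

Given $q_1,\dots,q_K$, write $q_j=q_j'+\sum_{\lambda_0\le l<\lambda_j}q_{j,l}V^l$ with $|q_j'|<W$ and $|q_{j,l}|<V$. Lemma 2.3 provides integers $x_l$ with $x_l+\sum_{j\le i(l)}T_jq_{j,l}\subset F_{i(l)}$. For $0\le a<W$ and $t_j\in T_j$, we obtain

$$a+\sum_lV^lx_l+\sum_jt_jq_j=\Big(a+\sum_jt_jq_j'\Big)+\sum_lV^l\Big(x_l+\sum_{j\le i(l)}t_jq_{j,l}\Big)\in F'.$$

Thus $F'$ contains $W$ translates of $\sum_jT_jq_j$.

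The number of digits does not depend on $S$, and $1-2^{-i}=\sum_{j\le i}2^{-j}$. Hence

$$\frac{\log|F'|}{\log S}\le\varepsilon\lambda_0+\varepsilon\sum_{j=1}^K2^{-j}(\lambda_j-\lambda_0)_++o(1)\le\varphi+4\varepsilon+o(1),$$

so $|F'|\le S$ for large $S$. The elements of $F'$ have modulus at most $S^{\max\{\mu,\beta_1\}+3\varepsilon+o(1)}$. Since $\max\{\mu,\beta_1\}\le2\varphi=2-10\varepsilon$, they lie in $[-S^2,S^2]$. We obtain $F$ by adding further integers from this interval. ■

### 2.5 Lower bound for arbitrary generating vectors

**Theorem 2.5.** *Let $0\le\mu<\mu^*$ and $0<\gamma<1/(K+1)$. For every sufficiently large integer $S$, there is a set $F\subset[-S^2,S^2]\cap\mathbb Z$ with $|F|=S$ and the following property. Let $d\in\mathbb N$ be arbitrary, and put*

$$I:=F^d,\qquad s:=S^d,\qquad\tau:=s^{-\exp((\log S)^\gamma)}.$$

*For every scheme $\mathcal X$ in $\mathbb T^d$ with $L_j\le s^{\beta_j}$, $j=1,\dots,K$, there is a subspace $\mathcal V\subset\Pi_I$ of dimension at least $s^\mu$ such that*

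$$\max_{\boldsymbol x\in\mathcal X}|p(\boldsymbol x)|\le\tau\,\|\hat{\boldsymbol p}\|_2\qquad\text{for all }p\in\mathcal V. \tag{2.5}$$

*In particular, $\operatorname{nul}_\tau(\mathcal X,I)\ge s^\mu$, and the condition number of $\boldsymbol A(\mathcal X,I)$ is at least $1/\tau$.*

*Proof.* We take $\varepsilon$, $D$, $T_j$, $\kappa$ and $F$ from Lemma 2.4, applied with an exponent strictly between $\gamma$ and $1/(K+1)$. Note that $\varepsilon<1$ and $\kappa\le D+1=S^{o(1)}$. For large $S$, independently of $d$, we have

$$2\pi KD^{K+2}\le S^{\varepsilon/4},\qquad\kappa^{2K}\le S^\varepsilon,\qquad\tfrac34\varepsilon(\kappa-1)\ge1+\exp((\log S)^\gamma). \tag{2.6}$$

The box $\{0,\dots,\lfloor S^{\beta_j+\varepsilon}\rfloor\}^d$ has more than $s^{\beta_j+\varepsilon}$ elements $\boldsymbol k$. Hence two of the points $\boldsymbol k\cdot\boldsymbol r_j\in\mathbb T$ have distance at most $s^{-\beta_j-\varepsilon}$. The difference $\boldsymbol q_j\ne\boldsymbol0$ of the two elements satisfies

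$$\|\boldsymbol q_j\|_\infty\le S^{\beta_j+\varepsilon},\qquad L_j\|\boldsymbol q_j\cdot\boldsymbol r_j\|_{\mathbb T}\le s^{-\varepsilon}.$$

Let $P:=\sum_jT_j\boldsymbol q_j$. We apply Lemma 2.2 with $\eta:=KDs^{-\varepsilon}$; the spare factor $KD$ will be used in Corollary 3.1. By (2.6), we obtain $g\in\Pi_P$ with $\|\hat{\boldsymbol g}\|_2=1$ and

$$\max_{\mathcal X}|g|\le\kappa^Ks^{-3\varepsilon(\kappa-1)/4}\le\tau/\sqrt s. \tag{2.7}$$

Lemma 2.4, applied in each coordinate, gives at least $s^{\mu+\varepsilon}$ vectors $\boldsymbol a$ with $\boldsymbol a+P\subset F^d$. Each of these translates meets at most $|P|^2\le\kappa^{2K}\le s^\varepsilon$ of them, including itself. A greedy choice thus yields at least $s^\mu$ pairwise disjoint translates.

The corresponding polynomials $e(\boldsymbol a\cdot\boldsymbol x)g(\boldsymbol x)$ are orthonormal in $\Pi_I$, so there are at most $s$ of them. Let $\mathcal V$ be their span. Then (2.7) and the Cauchy–Schwarz inequality imply (2.5). ■

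For $d=1$, the condition number exceeds $\exp(\exp((\log s)^\gamma))$. Alternatively, given any $C$, we may fix $S$ so large that the condition number is at least $s^C$ in every dimension $d$. Since (2.5) bounds each sample separately, weighting or discarding nodes does not help.

**Corollary 2.6.** *Let $d\in\mathbb N$ and $0<\gamma<1/(K+1)$ be fixed, and let $s\to\infty$.*

*(i) If $\mu^*>0$ and $s^{-\exp((\log s)^\gamma)}\le\tau\le s^{-K-2}$, then*

$$\max_{I\subset\mathbb Z^d,\ |I|=s}\ \min_{\mathcal X}\ \operatorname{nul}_\tau(\mathcal X,I)=s^{\mu^*+o(1)},$$

*where the minimum is over all schemes with $L_j=\lfloor s^{\beta_j}\rfloor$.*

*(ii) Let $C\ge K+2$ be fixed. Let $L(s)$ be the least number such that every $I\subset\mathbb Z^d$ with $|I|=s$ admits $K$ shifted generated sets with at most $L(s)$ nodes in total and condition number at most $s^C$. Then*

$$L(s)=s^{2^K/(2^K-1)+o(1)}.$$

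*Proof.* The first coordinates of a scheme in $\mathbb T^d$ form a scheme in $\mathbb T$. Hence the one-dimensional case of Theorem 2.5 applies to $I=F\times\{0\}^{d-1}$ with $S=s$.

This gives the lower bound in (i), since $\mu<\mu^*$ is arbitrary. The upper bound is Theorem 2.1 with $\delta=1/2$. It applies because $\mu^*>0$ implies $\beta_1<2$, so that $s^{-K-2}<(2s^K\sqrt L)^{-1}$ for large $s$.

For (ii), let all $\beta_j$ equal $\beta$. If $\beta<2^K/(2^K-1)$, then $\mu^*>0$, and Theorem 2.5 gives $L(s)>s^\beta$ for large $s$. If $2^K/(2^K-1)<\beta<3$, then $\mu^*<0$. For large $s$, Theorem 2.1 yields a scheme with at most $Ks^\beta$ nodes and condition number at most $2s^K\sqrt{sL}\le s^{K+2}$. ■

## 3 Consequences for the dimension incremental method

### 3.1 The length needed in a dimension increment step

In step $t$ of the method in [14], a set $I'\subset\mathbb Z^{t-1}$ has been detected, and a sparse polynomial with frequencies in $I'\times\hat G_N^1$ is sought.

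**Corollary 3.1.** *Let $\mu^*>0$ and $t\ge2$. Take $I'=F^{t-1}$, $s=|I'|$ and $\tau$ from Theorem 2.5 with $\mu=0$ and $d=t-1$. For every $N\in\mathbb N$ and every scheme $\mathcal X$ in $\mathbb T^t$ with $L_j\le Ns^{\beta_j}$, there is $g\in\Pi_{I'\times\hat G_N^1}$ with at most $s$ nonzero coefficients such that $\|\hat{\boldsymbol g}\|_2=1$ and $\max_{\mathcal X}|g|\le\tau$.*

*Proof.* In the proof of Theorem 2.5, we extend each box by a last coordinate in $\{0,\dots,\lfloor N/(KD)\rfloor\}$. This multiplies its cardinality by more than $N/(KD)$, and we obtain $L_j\|\boldsymbol q_j\cdot\boldsymbol r_j\|_{\mathbb T}\le KDs^{-\varepsilon}$. Thus (2.7) still holds. The last coordinates of $P$ lie in $[-N,N]$, so a translate of $P$ is contained in $I'\times\hat G_N^1$. Finally, $|P|\le\kappa^K\le s$. ■

For $K=1$, every $\beta_1<2$ is admissible. For $S^2\le N\le s^2$, the lattice size $\mathcal O(s^2N)$ of [14, Corollary 2.3] is therefore optimal up to an arbitrarily small power of $s$, provided that $S$ is large. This remains so if one admits all shifted generated sets, allows any fixed polynomial noise amplification, and only requires the uniform recovery of $s$-sparse polynomials.

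### 3.2 Prony's method and noisy samples

The nodes used by Prony's method in [14, Section 2.4] form a shifted generated set, and a bounded number of restarts gives a scheme. Every length $\mathcal O(s)$ lies below the threshold.

Let $I$, $\tau$ and $\mathcal X$ be as in Theorem 2.5, and let $p$ have coefficients of modulus one on $I$. Take $0\ne g\in\mathcal V$ with largest coefficient $\hat g_{\boldsymbol h}$. Then $p-(\hat p_{\boldsymbol h}/\hat g_{\boldsymbol h})g$ lacks the frequency $\boldsymbol h$, while its samples differ from those of $p$ by at most $\sqrt s\,\tau$. Randomization and adaptivity do not remove the instability.

**Corollary 3.2.** *Let $\mu$, $I$, $s$ and $\tau$ be as in Theorem 2.5, and let $\hat p_{\boldsymbol k}$, $\boldsymbol k\in I$, be independent standard complex Gaussian variables. Consider a randomized algorithm which knows $I$ and takes $M$ samples at adaptively chosen nodes, with repetitions allowed. Suppose that in each run, all nodes belong to some scheme with $L_j\le s^{\beta_j}$. If the samples carry independent centered complex Gaussian noise of variance $\sigma^2\ge M\tau^2$, then the output $\tilde{\boldsymbol p}$ satisfies*

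$$\mathbb E\,\|\tilde{\boldsymbol p}-\hat{\boldsymbol p}\|_2^2\ge s^\mu/2.$$

*Proof.* We condition on the internal randomness of the algorithm. Each node is then a function of the earlier observations. Hence the unnormalized Fourier matrix $\boldsymbol G\in\mathbb C^{M\times s}$ is a function of the observation vector $\boldsymbol y$. The joint density of $(\hat{\boldsymbol p},\boldsymbol y)$ is proportional to

$$\exp\big(-\|\hat{\boldsymbol p}\|_2^2-\sigma^{-2}\|\boldsymbol y-\boldsymbol G\hat{\boldsymbol p}\|_2^2\big).$$

Given $\boldsymbol y$, the vector $\hat{\boldsymbol p}$ is thus Gaussian with covariance $(\mathrm{Id}+\sigma^{-2}\boldsymbol G^*\boldsymbol G)^{-1}$. The conditional mean squared error is at least the trace of this matrix. By (2.5), at least $s^\mu$ eigenvalues of $\boldsymbol G^*\boldsymbol G$ are at most $M\tau^2\le\sigma^2$. Each of them contributes at least $1/2$ to the trace. ■

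### 3.3 Failure of $\ell_1$ minimization for exact samples

For $\ell_1$ minimization, no noise is needed. We consider the last step of the bivariate method from [14, Section 2.3.2],

$$\|\hat{\boldsymbol f}\|_1\to\min\qquad\text{subject to}\qquad f\in\Pi_{\hat G_N^2},\quad f=p\text{ on }\mathcal X. \tag{3.1}$$

**Theorem 3.3.** *Let $\sum_j2^{-j}\beta_j<1$. For every sufficiently large square $N$, there is a set $I\subset\hat G_N^2$ with $N\le s:=|I|\le3N+1$, whose two coordinate projections both equal $\hat G_N^1$, and which has the following property. Let $L_j\le s^{\beta_j}$ be given. Choose $\boldsymbol r_j,\boldsymbol\Delta_j$ uniformly from $\mathbb T^2$ and $\hat p_{\boldsymbol k}$, $\boldsymbol k\in I$, uniformly from the unit circle, all independently. Then the probability that $p$ is a minimizer of (3.1) tends to zero as $N\to\infty$.*

*Proof.* We increase all $\beta_j$ by the same small amount to $\beta_j'$, such that still $\sum_j2^{-j}\beta_j'<1$. In particular, $\beta_1'<2$. Let $F$ be the set from Theorem 2.5 for these exponents, $\mu=0$, $\gamma=1/(K+2)$ and $S=\sqrt N$. We put

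$$I:=F^2\cup\{(h,h):|h|\le N\}.$$

For large $N$, we have $L_j\le N^{\beta_j'}$. Hence, for each $\mathcal X$, there is $g\in\Pi_{F^2}$ with $\|\hat{\boldsymbol g}\|_2=1$ and $\max_{\mathcal X}|g|\le\tau$, where $\tau$ decays faster than every power of $N$.

*Separation of the nodes.* We use the maximum metric on $\mathbb T^2$ and put $\rho:=N^{-1}\log^3N$. Each vector $\ell\boldsymbol r_j$ with $\ell\ne0$ is uniformly distributed, and so is the difference of two nodes from different generated sets. Outside an event of probability at most $16L\rho^2+4L^2N^{-6}=o(1)$, nodes of the same generated set thus have distance greater than $2\rho$, and nodes of different generated sets have distance greater than $N^{-3}$. We fix such a scheme. Each node then has at most $K-1$ other nodes within distance $\rho$.

*Approximate interpolation.* Let $n:=\lceil1/\rho\rceil$ and $b:=\lceil\log^2N\rceil$. For a node $\boldsymbol x$, define

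$$Q_{\boldsymbol x}(\boldsymbol v):=\Phi_{n,b}(v_1-x_1)\,\Phi_{n,b}(v_2-x_2)\prod_{\boldsymbol x'}\frac{e(v_i)-e(x_i')}{e(x_i)-e(x_i')}.$$

The product runs over the other nodes $\boldsymbol x'$ within distance $\rho$ of $\boldsymbol x$, and $i=i(\boldsymbol x')$ is a coordinate with $\|x_i-x_i'\|_{\mathbb T}>N^{-3}$. For large $N$, we have $bn+K\le N$, and so $Q_{\boldsymbol x}\in\Pi_{\hat G_N^2}$. The coefficients of each factor in the product have $\ell_1$ norm at most $N^3$. Together with (2.1), this gives

$$\|\hat{\boldsymbol Q}_{\boldsymbol x}\|_1\le N^{3K},\qquad Q_{\boldsymbol x}(\boldsymbol x)=1,\qquad|Q_{\boldsymbol x}|\le2^{-b}N^{3K}\ \text{ at all other nodes}. \tag{3.2}$$

*The optimality condition.* Suppose that $p$ minimizes (3.1). At a minimizer of a finite convex function on an affine subspace, some subgradient is orthogonal to that subspace [15, Theorem 27.4]. After complex conjugation, we obtain $\boldsymbol y\in\mathbb C^{\mathcal X}$ such that $z_{\boldsymbol k}:=\sum_{\boldsymbol x}y_{\boldsymbol x}e(\boldsymbol k\cdot\boldsymbol x)$ satisfies $|z_{\boldsymbol k}|\le1$ on $\hat G_N^2$ and $z_{\boldsymbol k}=\overline{\hat p_{\boldsymbol k}}$ on $I$. For all $f\in\Pi_{\hat G_N^2}$, we have

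$$\sum_{\boldsymbol x\in\mathcal X}y_{\boldsymbol x}f(\boldsymbol x)=\sum_{\boldsymbol k}z_{\boldsymbol k}\hat f_{\boldsymbol k}. \tag{3.3}$$

First, we insert $f=Q_{\boldsymbol x}$ for a node with maximal $|y_{\boldsymbol x}|$. By (3.2), we get $(1-L2^{-b}N^{3K})\|\boldsymbol y\|_\infty\le N^{3K}$, and hence $\|\boldsymbol y\|_\infty\le2N^{3K}$ for large $N$. Second, we insert $f=g$ in (3.3) and obtain

$$\Big|\sum_{\boldsymbol k\in F^2}\overline{\hat p_{\boldsymbol k}}\,\hat g_{\boldsymbol k}\Big|\le2LN^{3K}\tau. \tag{3.4}$$

The polynomial $g$ depends only on $\mathcal X$, and it has a coefficient with $|\hat g_{\boldsymbol h}|\ge N^{-1/2}$. Conditionally on all $\hat p_{\boldsymbol k}$ with $\boldsymbol k\ne\boldsymbol h$, the sum in (3.4) is uniformly distributed on a circle of radius $|\hat g_{\boldsymbol h}|$. A disc of radius $\xi$ covers at most the fraction $\xi/|\hat g_{\boldsymbol h}|$ of this circle. Therefore (3.4) has probability at most $2LN^{3K+1/2}\tau=o(1)$. ■

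In this example, successful one-dimensional detection steps produce exactly the candidate set $\hat G_N^2$ of (3.1). The sample count $\mathcal O(d\,s\log^4(sN)+d\,N)$ given for the method "$\ell_1$-GS" in [14, Table 4.1] is based on results for independent random nodes. Theorem 3.3 shows that it cannot be turned into a recovery guarantee for any fixed $K$.

## 4 Conclusion

For a fixed number of shifted generated sets with lengths $L_1\ge\dots\ge L_K$, the worst-case threshold for polynomially stable reconstruction of $s$ known frequencies is

$$L_1^{1/2}L_2^{1/4}\cdots L_K^{1/2^K}=s^{1+o(1)}.$$

Random generating vectors attain it, and neither tailored vectors nor a polylogarithmic number of bits per sample improves the exponent. Table 4.1 lists the case of equal lengths.

| $K$ | samples for polynomial stability | numerical nullity for lengths $s^\beta$, $1\le\beta<2^K/(2^K-1)$ |
|---|---|---|
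| 1 | $s^{2+o(1)}$ | $s^{2-\beta+o(1)}$ |
| 2 | $s^{4/3+o(1)}$ | $s^{4-3\beta+o(1)}$ |
| 3 | $s^{8/7+o(1)}$ | $s^{8-7\beta+o(1)}$ |
| any fixed $K$ | $s^{2^K/(2^K-1)+o(1)}$ | $s^{2^K-(2^K-1)\beta+o(1)}$ |

Table 4.1: Results for the worst frequency set and the best scheme, see Corollary 2.6.

The table supports the heuristic of [14] to use several generated sets, since the excess of the exponent over one decreases geometrically in $K$. It also shows that no fixed $K$ gives polynomial stability with $s\log^{\mathcal O(1)}s$ samples for all frequency sets.

Our lower bounds are asymptotic and use specially constructed frequency sets. They do not conflict with the experiments in [14], or with the exactness of Prony's method in exact arithmetic. They constrain the lengths of the generated sets, and so do not exclude taking few samples from a long lattice as in [14, Section 2.3.1]. We have not determined the behavior on the boundary $\sum_j2^{-j}\beta_j=1$, the true decay of the smallest singular value below the threshold, or whether $\ell_1$ minimization succeeds above it.
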